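# Optimal Complexity of a Second-Order Shifted Barrier Method Under Error Bound Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the work needed to reach approximate second-order stationary points of problems with nonconvex equality and inequality constraints, with no assumption on the rank of the constraint gradients. The data are assumed to have Lipschitz Hessians around a compact level set, and a nearly feasible starting point is assumed to be known. We propose a shifted barrier method that uses at most four Cholesky factorizations per iteration. Under the strong error bound condition of Andreani, Haeser, Prado, Schuverdt and Secchin, it reaches an unscaled $O(\varepsilon)$-KKT point with curvature tolerance $O(\varepsilon^{1/2})$ in $O(\varepsilon^{-3/2})$ iterations. Among bounds independent of the dimension, this order is optimal even without constraints. With no constraint qualification, the same method reaches an approximate Fritz John point in $O(\varepsilon^{-5/3})$ iterations, improving the bound $O(\varepsilon^{-7/4})$ of Hinder and Ye. Under the ordinary error bound condition, that point is an unscaled approximate KKT point, and a variant of the method needs only $O(\varepsilon^{-3/2})$ evaluations and polynomially many factorizations.

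**Keywords** Second-order methods · Worst-case complexity · Error bound · Constraint qualifications · Barrier methods

**Mathematics Subject Classification** 90C30 · 90C60 · 65K05

## 1 Introduction

Our subject is the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1}$$

with $f$, $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ of class $C^2$. We collect the constraints in $c=(g,h,-h)$, which has $m=p+2q\ge1$ components. The feasible set is $\Omega=\{x\mid c(x)\le0\}$, and the Lagrangian is $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$.

Second-order methods for (1) aim at the *weak second-order condition* (WSOC), and their theory has traditionally rested on linear independence or constant rank of the active gradients. Andreani, Haeser, Prado, Schuverdt and Secchin [3] showed that error bounds can replace rank conditions. Their *strong error bound* (strong-EB) requires an error bound (EB) for $\Omega$ and for the sets obtained by turning active inequalities into equalities. Together with bounded multipliers, which EB provides [4], it gives WSOC at feasible accumulation points of an augmented Lagrangian method. A related result appears in [2]. These theorems are asymptotic and say nothing about cost.

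Without constraints, $O(\varepsilon^{-3/2})$ Newton-type iterations give a gradient of norm at most $\varepsilon$ and a Hessian bounded below by $-\varepsilon^{1/2}$ [18], and this order is optimal [6]. It is also attained with linear or convex conic constraints [10, 14] and on manifolds [1]. See [9] for a sequential cubic method for equality constraints.

The known bounds are weaker when the constraints are nonconvex and possibly degenerate. With second-order models and equal tolerances, the methods of [5, 7] have evaluation bounds of order $\varepsilon^{-2}$ at best. The same order, up to a logarithm, is obtained in [12] for equality constraints under a Polyak–Łojasiewicz inequality, which is locally equivalent to EB [4]. The augmented Lagrangian method of [15] reaches second-order points in $\tilde O(\varepsilon^{-7/2})$ inner iterations under a generalized linear independence condition. The best iteration bound we know for general nonconvex inequalities is due to Hinder and Ye [16], who reach an approximate Fritz John point with $O(\varepsilon^{-7/4})$ trust-region subproblems. Evaluation bounds of order $\varepsilon^{-3/2}$ are available when each iteration solves a nonconvex constrained or composite subproblem whose cost is not counted [8, 17].

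We show that strong-EB restores the unconstrained complexity. Under the smoothness and boundedness requirements of Assumption 2.1, and from a nearly feasible starting point, a single algorithm has the following guarantees (Theorem 4.1). It needs no problem constants, and each iteration costs $O(n^3+mn^2)$ arithmetic operations.

| Hypothesis on a compact level set | Output, with accuracy $O(\varepsilon)$ | Curvature tolerance | Iterations |
|---|---|---|---|
| none | Fritz John point | $O(\varepsilon^{1/3})$ | $O(\varepsilon^{-5/3})$ |
| EB | unscaled KKT point | $O(\varepsilon^{1/3})$ | $O(\varepsilon^{-5/3})$ |
| strong-EB | unscaled KKT point | $O(\varepsilon^{1/2})$ | $O(\varepsilon^{-3/2})$ |

Under strong-EB, accumulation points of the outputs satisfy WSOC (Corollary 4.1). Under EB alone, a variant that knows a Lipschitz constant attains the tolerances of the last row with $O(\varepsilon^{-3/2})$ evaluations and $O(\varepsilon^{-5/2})$ iterations (Theorem 5.1).

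Several ingredients are borrowed. The merit function is Polyak's modified barrier [19], a nonquadratic augmented Lagrangian. Scaling by the multiplier norm and the primal-dual stopping test follow [16], and steps measured in a barrier metric appear in [10, 14]. Second-order corrections are classical [11] and are also used in [9].

Two further observations produce the new exponents. First, we overweight the rank-one terms of the barrier Hessian. This pays for the nonlinearity of the logarithm, and in the stopping test it only changes the multiplier. Second, under strong-EB the two remaining errors, one primal and one dual, can both be removed by linear least squares, even when the Jacobian changes rank.

Section 2 gives the assumptions and the method. Section 3 derives what we need from the error bounds. Section 4 proves the iteration bounds, Section 5 treats evaluation complexity, and Section 6 concludes.

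**Notation**

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathcal B(x,r)$ is an open ball.
- $\mathbb I$ is the identity matrix and $\mathbf 1$ is the vector of ones.
- $a\circ b$, $a/b$ and $a_+$ are taken componentwise.
- $c_I=(c_i)_{i\in I}$ and $Z_I=\{x\mid c_I(x)=0\}$.
- $\nabla^2c_i(x)[a,b]=a^T\nabla^2c_i(x)b$.

## 2 Technical Background and the Shifted Barrier Method

A feasible point $x^*$ satisfies WSOC if it has a KKT multiplier $\lambda$ for which $\nabla^2_x\mathcal L(x^*,\lambda)$ is positive semidefinite on the subspace $\mathscr C^W(x^*)$ orthogonal to the active gradients. Our measure of accuracy is the approximate form of the condition CAKKT2 of [13].

**Definition 2.1** A point $x$ is *$(\alpha,\beta)$-stationary* if there are $\lambda,\omega\in\mathbb R^m_+$ such that

$$c_i(x)\le\alpha,\qquad \lambda_i|c_i(x)|\le\alpha,\qquad \omega_ic_i(x)^2\le\alpha\quad\text{for all } i,$$

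$$\|\nabla_x\mathcal L(x,\lambda)\|\le\alpha,\qquad \nabla_x^2\mathcal L(x,\lambda)+\sum_i\omega_i\nabla c_i(x)\nabla c_i(x)^T\succeq-\beta\,\mathbb I .$$

For $x^*\in\Omega$, let $\mathcal A(x^*)$ index the active components of $g$, and let $\mathcal A_{=0}$ index those that vanish on $\Omega$ near $x^*$. Put $\Omega_{\mathcal A}=\{x\mid g_{\mathcal A}(x)=0,\ h(x)=0\}$.

**Definition 2.2** ([3, Definitions 2.5 and 4.2]) *EB* holds at $x^*$ if, for some $\ell>0$ and all $x$ near $x^*$,

$$\operatorname{dist}(x,\Omega)\le\ell\,(\|g(x)_+\|+\|h(x)\|).$$

*Strong-EB* holds if, in addition, $\operatorname{dist}(x,\Omega_{\mathcal A})\le\ell\,(\|g_{\mathcal A}(x)\|+\|h(x)\|)$ near $x^*$ whenever $\mathcal A_{=0}\subset\mathcal A\subset\mathcal A(x^*)$.

Strong-EB holds for linear constraints and under the linear independence or constant rank constraint qualifications. It can also hold when the constant rank and Mangasarian–Fromovitz conditions both fail [3, Propositions 4.3 and 4.4, Example 4.1].

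Complexity bounds require uniform constants. Fix a number $f_{\rm up}$ and let

$$X=\{x\mid \|c(x)_+\|_\infty\le1,\ f(x)\le f_{\rm up}+1\}.$$

**Assumption 2.1** There are $f_{\rm low}\le f_{\rm up}$ and $L\ge1$ such that $f\ge f_{\rm low}$ and $c_i\ge-L$ on $X$. On every closed unit ball centered in $X$, each of $f,c_1,\dots,c_m$ has gradient and Hessian bounded by $L$, and an $L$-Lipschitz Hessian. We put $D=f_{\rm up}-f_{\rm low}+1$.

**Assumption 2.2** (uniform EB) There is $\kappa\ge2$ such that $\operatorname{dist}(x,\Omega)\le\kappa\|c(x)_+\|_\infty$ whenever $x\in X$ and $\|c(x)_+\|_\infty\le1/\kappa$.

**Assumption 2.3** (uniform strong-EB) Assumption 2.2 holds, and the same $\kappa$ has the following property. Let $0<\theta\le1/\kappa$, let $x\in X$ satisfy $\|c(x)_+\|_\infty\le\theta/\kappa$, and put $I=\{i\mid c_i(x)\ge-\theta\}$. Then there is $y\in Z_I$ with $\|y-x\|\le\kappa\theta$ and

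$$\operatorname{dist}(z,Z_I)\le\kappa\|c_I(z)\|\quad\text{for all } z \text{ near } y. \tag{2}$$

On a compact level set, these assumptions follow from the pointwise conditions.

**Proposition 2.1** *Let $X$ be compact and let the Hessians be locally Lipschitz. Then Assumption 2.1 holds. If EB holds at every point of $\Omega\cap X$, then Assumption 2.2 holds. If strong-EB holds at every such point, then Assumption 2.3 holds.*

*Proof* The first claim follows from compactness. For each $x^*\in\Omega\cap X$, choose $\delta\in(0,1)$ so that, in $\mathcal B(x^*,\delta)$:

- the assumed error bounds hold;
- $g_i<-\delta$ for $i\notin\mathcal A(x^*)$;
- $g_i$ vanishes at feasible points for $i\in\mathcal A_{=0}$.

Finitely many of the balls $\mathcal B(x^*,\delta/2)$ cover $\Omega\cap X$. For large $\kappa$, compactness puts every $x\in X$ with $\|c(x)_+\|_\infty\le1/\kappa$ in one of them. Then $\operatorname{dist}(x,\Omega)\le2\ell\sqrt m\,\|c(x)_+\|_\infty$, which gives Assumption 2.2.

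Now take $x,\theta,I$ as in Assumption 2.3. The projections of $x$ onto closed sets containing $x^*$ lie in $\mathcal B(x^*,\delta)$. Projecting onto $\Omega$ gives $|g_i(x)|\le2L\ell\sqrt m\,\theta/\kappa$ for $i\in\mathcal A_{=0}$. Thus, for large $\kappa$, the set $I$ consists of all indexes of $\pm h$ and a set $\mathcal A$ with $\mathcal A_{=0}\subset\mathcal A\subset\mathcal A(x^*)$. Hence $Z_I=\Omega_{\mathcal A}$. A projection $y$ of $x$ onto this set satisfies $\|y-x\|\le2\ell\sqrt m\,\theta$, and it satisfies (2) when $\kappa\ge2\ell$. □

We now describe the method. Given $\varepsilon>0$, define

$$s_i(x)=\varepsilon-c_i(x),\qquad F(x)=f(x)-\varepsilon\sum_i\log s_i(x),$$

with $F(x)=+\infty$ unless $s(x)>0$. At a point with $s=s(x)>0$, put

$$\mu_i=\varepsilon/s_i,\qquad N=1+\|\mu\|_1,\qquad G=\nabla F(x),$$

and let $A$ be the matrix with rows $\nabla c_i(x)^T/s_i$. Then

$$\nabla_x\mathcal L\big(x,\mu\circ(\mathbf 1+\xi)\big)=G+\varepsilon A^T\xi\quad\text{for all }\xi\in\mathbb R^m. \tag{3}$$

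The method has one adaptive parameter $\sigma>0$, which determines

$$t=\varepsilon/\sigma,\qquad \Delta=\varepsilon t,\qquad B=16\varepsilon A^TA,\qquad M=B+\sigma N\,\mathbb I .$$

The Hessian of $F$ contains the term $B/16$, so the factor 16 is the overweighting mentioned above.

Multipliers are estimated by least squares. For $\tau\in\{t,\varepsilon\}$, let

$$\chi_\tau(x)=\min_{\xi}\left\{\frac{\|G+\varepsilon A^T\xi\|^2}{N\tau^2}+\frac{\|\xi\|^2}{16t}\right\}. \tag{4}$$

Put $v_\tau=-(B+(N\tau^2/\Delta)\mathbb I)^{-1}G$. Substitution shows that $\xi_\tau=16Av_\tau$ is the minimizer in (4), and that $\chi_\tau(x)=-G^Tv_\tau/\Delta$.

**Algorithm 1** Second-order shifted barrier method

**step 1** Take $x^0$ with $\|c(x^0)_+\|_\infty\le\varepsilon/2$ and $f(x^0)\le f_{\rm up}$. Set $x\leftarrow x^0$ and $\sigma\leftarrow\sqrt\varepsilon$.

**step 2** If $\chi_t(x)>4$, put $x^+=x+v_t/\sqrt{\chi_t(x)}$ and go to step 6.

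**step 3** Let $\xi=\xi_\varepsilon$ if $\chi_\varepsilon(x)\le4$, and $\xi=\xi_t$ otherwise. Put $\lambda=\mu\circ(\mathbf 1+\xi)$ and $H=\nabla^2_x\mathcal L(x,\lambda)$. If $\chi_\varepsilon(x)\le4$ and $H+M\succ0$, stop and return $(x,\lambda)$.

**step 4** If $H+M\succ0$, let $d=-(H+M)^{-1}G$, and shorten it to $d^TMd=\Delta$ if $d^TMd>\Delta$. Otherwise, take $d$ with $d^T(H+M)d\le0$, $G^Td\le0$ and $d^TMd=\Delta$.

**step 5** Put $b_i=\nabla^2c_i(x)[d,d]/(2s_i)$ and $x^+=x+d+w$, where $w$ minimizes

$$\frac{16\|Aw+b\|^2}{t}+\frac{N\|w\|^2}{\varepsilon^2}. \tag{5}$$

**step 6** Accept the step, setting $x\leftarrow x^+$, in either of the following cases:

- (i) $F(x^+)\le F(x)-\Delta/4$;
- (ii) $F(x^+)\le F(x)+\Delta/8$ and $\chi_\varepsilon(x^+)\le4<\chi_\varepsilon(x)$.

Otherwise, keep $x$ and set $\sigma\leftarrow2\sigma$. Return to step 2.

**Remark 2.1** An iteration evaluates the data at one new point and uses at most four Cholesky factorizations, since $w$ and $v_t$ share the same matrix. If the factorization of $H+M$ breaks down, it supplies the direction of nonpositive curvature in step 4. We assume exact arithmetic.

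When $\sigma\le1$, we have $\varepsilon\le t$, so step 3 gives

$$\|\xi\|\le8\sqrt t,\qquad \|\nabla_x\mathcal L(x,\lambda)\|\le2\sqrt N\,t. \tag{6}$$

Step 4 gives $d^TMd\le\Delta$ and $G^Td+\frac12d^T(H+M)d\le0$. Therefore

$$\|d\|\le\frac t{\sqrt N},\qquad \|Ad\|\le\frac{\sqrt t}4,\qquad G^Td+\tfrac12d^THd\le-\tfrac12d^TMd. \tag{7}$$

Since $\sum_i1/s_i\le N/\varepsilon$, we also have

$$\|b\|\le Lt^2/(2\varepsilon). \tag{8}$$

## 3 Two Consequences of the Error Bounds

Assumption 2.1 is in force from now on. The first lemma is a barrier counterpart of the multiplier bound in [4].

**Lemma 3.1** *Let Assumption 2.2 hold and let $2L\kappa^2\varepsilon\le1$. Suppose that $x\in X$, $s(x)>0$, $\lambda\ge0$ and*

$$\lambda^Ts(x)\le\varepsilon\left(2m+\frac{\|\lambda\|_1}4\right),\qquad \|\nabla_x\mathcal L(x,\lambda)\|\le\frac{1+\|\lambda\|_1}{4\kappa}.$$

*Then $\|\lambda\|_1\le8m+4\kappa L+1$.*

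*Proof* Take $y\in\Omega$ with $\|y-x\|\le\kappa\varepsilon$. By Taylor's formula,

$$0\ge\lambda^Tc(y)\ge\lambda^Tc(x)-\kappa\varepsilon\big(L+\|\nabla_x\mathcal L(x,\lambda)\|\big)-\tfrac12L\kappa^2\varepsilon^2\|\lambda\|_1 .$$

Substitute $\lambda^Tc(x)=\varepsilon\|\lambda\|_1-\lambda^Ts(x)$ and divide by $\varepsilon$. This gives $\|\lambda\|_1\le2m+\kappa L+\frac14+\frac34\|\lambda\|_1$. □

The second lemma takes the place of a rank condition. It reflects the fact that error bounds force zero sets to be smooth; compare [20].

**Lemma 3.2** *Let $y\in Z_I$ satisfy (2), let $J$ be the Jacobian of $c_I$ at $y$, and let $T=\ker J$.*

*(a) For all $a$, $\operatorname{dist}(a,T)\le\kappa\|Ja\|$. Consequently, any solvable linear system with matrix $J$ or $J^T$ has a solution of norm at most $\kappa$ times that of its right-hand side.*

*(b) For $a,a'\in T$, the vector $\nabla^2c_I(y)[a,a']$ lies in the range of $J$.*

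*Proof* For small $\gamma>0$, let $z_\gamma$ be a projection of $y+\gamma a$ onto $Z_I$. By (2),

$$\|z_\gamma-y-\gamma a\|\le\kappa\gamma\|Ja\|+O(\gamma^2).$$

Every accumulation point of $(z_\gamma-y)/\gamma$ as $\gamma\downarrow0$ lies in $T$. This proves the inequality in (a), which says that the nonzero singular values of $J$ are at least $1/\kappa$.

If $a\in T$, then $z_\gamma=y+\gamma a+\gamma^2w_\gamma$ with $w_\gamma$ bounded, and

$$0=c_I(z_\gamma)=\gamma^2\big(Jw_\gamma+\tfrac12\nabla^2c_I(y)[a,a]\big)+o(\gamma^2).$$

This proves (b) for $a'=a$. Polarization gives the general case. □

## 4 Iteration Complexity of the Method

From here on, $O(a)$ denotes a quantity of norm at most $Ca$, where $C$ is bounded by a polynomial in $m$ and $L$, and also in $\kappa$ when an error bound is assumed. The constant depends on nothing else, and in particular not on $n$ or $N$. "Small" means smaller than the reciprocal of such a constant.

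We show that no step is rejected once $\sigma$ is large enough. Let $\eta>0$ be small and let $\varepsilon^{1/4}\le\eta$. Consider an iteration at a point $x\in X$ in one of two regimes:

- **(R1)** $\varepsilon^{1/3}/\eta\le\sigma\le\varepsilon^{1/4}$;
- **(R2)** Assumption 2.3 holds and $\varepsilon^{1/2}/\eta\le\sigma\le\varepsilon^{1/4}$.

In both regimes $\varepsilon^{3/4}\le t\le\eta\sqrt\varepsilon$, so

$$t^2\le\eta\varepsilon,\qquad \sqrt t\le\varepsilon^{1/4}\le\eta,\qquad \varepsilon\le\eta t,\qquad \varepsilon^{1/4}t^{3/2}\le\eta\varepsilon. \tag{9}$$

In (R1) we have, in addition,

$$t^{3/2}\le\eta\varepsilon. \tag{10}$$

If step 3 is reached, (6) gives $\mu/2\le\lambda\le3\mu/2$. In (R2), Lemma 3.1 then applies and yields $N=O(1)$.

In (R2) we also apply Assumption 2.3 with $\theta=\varepsilon^{3/4}$, and write $I,y,J,T$ for the resulting objects. They are used only in the analysis. We have

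$$\|y-x\|=O(\theta),\qquad \varepsilon/N\le s_i\le2\theta\ \ (i\in I),\qquad s_i>\theta\ \ (i\notin I). \tag{11}$$

Let $d_T$ be the projection of $d$ onto $T$. For $i\in I$, (7) and (11) give

$$\nabla c_i(y)^Td=s_i(Ad)_i+O(\theta t)=O(\theta\sqrt t)=O(\varepsilon).$$

Hence, by Lemma 3.2(a),

$$d-d_T=O(\varepsilon). \tag{12}$$

The first estimate says that $w$ cancels enough of the curvature of the constraints.

**Lemma 4.1** *In either regime, step 5 gives $Aw+b=O(\eta\sqrt t)$ and $w=O(\eta\varepsilon/\sqrt N)$.*

*Proof* It suffices to find a vector $\bar w$ at which (5) is $O(\eta^2)$. In (R1), take $\bar w=0$ and use (8) and (10).

In (R2), Lemma 3.2 provides $\bar w$ with

$$J\bar w=-\tfrac12\nabla^2c_I(y)[d_T,d_T],\qquad \bar w=O(t^2)=O(\eta\varepsilon).$$

For $i\in I$, (11) and (12) give

$$\nabla c_i(x)^T\bar w+\tfrac12\nabla^2c_i(x)[d,d]=O(\theta t^2+\varepsilon t)=O(\varepsilon t).$$

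Dividing by $s_i\ge\varepsilon/N$, we obtain $(A\bar w+b)_i=O(t)=O(\eta\sqrt t)$. For $i\notin I$, the last inequality in (9) gives $(A\bar w+b)_i=O(t^2/\theta)=O(\eta\sqrt t)$. □

Next we estimate the change in $F$. Write $u_i=(c_i(x^+)-c_i(x))/s_i$, so that $s(x^+)=s\circ(\mathbf 1-u)$.

**Lemma 4.2** *In either regime, a trial point from step 2 satisfies (i). A trial point from step 5 satisfies*

$$u=Ad+O(\eta\sqrt t),\qquad F(x^+)-F(x)\le-\tfrac7{16}d^TMd+\tfrac18\Delta. \tag{13}$$

*Proof* If $\|u\|\le1/2$, then $-\log(1-u_i)\le u_i+u_i^2$. Hence, for any $\xi$ and $\lambda=\mu\circ(\mathbf 1+\xi)$,

$$F(x^+)-F(x)\le\mathcal L(x^+,\lambda)-\mathcal L(x,\lambda)-\varepsilon\xi^Tu+\varepsilon\|u\|^2. \tag{14}$$

In step 2, the displacement $e=x^+-x$ satisfies $e^T(B+(N/\sigma)\mathbb I)e=\Delta$ and $G^Te\le-2\Delta$. Thus $\|e\|\le\varepsilon/\sqrt N$, $\|Ae\|\le\sqrt t/4$ and $u=Ae+O(\varepsilon)$. Taking $\xi=0$ in (14) and using (9), we get

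$$F(x^+)-F(x)\le-2\Delta+\Delta/16+O(\eta\Delta),$$

which implies (i).

In step 5, Taylor's formula, (7), (9) and Lemma 4.1 give, for each $\varphi\in\{f,c_1,\dots,c_m\}$,

$$\varphi(x^+)-\varphi(x)=\nabla\varphi(x)^T(d+w)+\tfrac12\nabla^2\varphi(x)[d,d]+O(\eta\Delta/N). \tag{15}$$

Therefore $u_i=(Ad)_i+(Aw+b)_i+O(\eta t\mu_i/N)$. This proves the first part of (13), and in particular $\|u\|\le1/2$.

By (6) and Lemma 4.1, $\nabla_x\mathcal L(x,\lambda)^Tw=O(\eta\Delta)$. Since $\|\lambda\|_1=O(N)$, equations (3) and (15) yield

$$\mathcal L(x^+,\lambda)-\mathcal L(x,\lambda)=G^Td+\varepsilon\xi^TAd+\tfrac12d^THd+O(\eta\Delta).$$

Moreover, $\varepsilon\xi^Tu=\varepsilon\xi^TAd+O(\eta\Delta)$ and $\varepsilon\|u\|^2\le d^TMd/16+O(\eta\Delta)$. Substituting into (14) and using (7),

$$F(x^+)-F(x)\le-\tfrac12d^TMd+\tfrac1{16}d^TMd+O(\eta\Delta).$$

For small $\eta$, the last term is at most $\Delta/8$. □

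It remains to show that a short Newton step leads to a point that passes the first-order test.

**Lemma 4.3** *In either regime, if step 4 gives $d^TMd<\Delta$, then $\chi_\varepsilon(x^+)\le4$.*

*Proof* Here $G+(H+M)d=0$. Put $\lambda'=\mu\circ(\mathbf 1+16Ad)$ and $\zeta=\lambda'-\lambda$. By (3), (6) and (7),

$$\nabla_x\mathcal L(x,\lambda')=-Hd-\sigma Nd,\qquad |\zeta_i|\le12\mu_i\sqrt t. \tag{16}$$

For each $\varphi\in\{f,c_1,\dots,c_m\}$, (7), (9) and Lemma 4.1 give

$$\nabla\varphi(x^+)=\nabla\varphi(x)+\nabla^2\varphi(x)d+O(\eta\varepsilon/\sqrt N).$$

Consequently,

$$\nabla_x\mathcal L(x^+,\lambda')=-\sigma Nd+E+O(\eta\varepsilon\sqrt N),\qquad E=\sum_i\zeta_i\nabla^2c_i(x)d. \tag{17}$$

We claim that some $\pi\in\mathbb R^m$ satisfies

$$E+\sum_i\pi_i\nabla c_i(x^+)=O(\eta\varepsilon\sqrt N),\qquad \pi/\mu=O(\eta\sqrt t). \tag{18}$$

In (R1), we have $E=O(\sqrt N\,t^{3/2})$, so $\pi=0$ works by (10).

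In (R2), recall that $N=O(1)$. For $i\notin I$ we have $\mu_i<\varepsilon^{1/4}$, and so $\zeta_i=O(\varepsilon^{1/4}\sqrt t)$. Using (9), (11) and (12), we obtain

$$E=E_0+O(\eta\varepsilon),\qquad E_0=\sum_{i\in I}\zeta_i\nabla^2c_i(y)d_T=O(t^{3/2}).$$

By (6) and (16), $\sum_i\zeta_i\nabla c_i(x)=O(t)$. Dropping the indexes outside $I$ and replacing $x$ by $y$ gives

$$J^T\zeta_I=O\big(t+\varepsilon^{1/4}\sqrt t+\theta\sqrt t\big)=O(\varepsilon^{1/4}\sqrt t).$$

Let $a\in T$ be a unit vector. By Lemma 3.2, $\nabla^2c_I(y)[d_T,a]=Jz$ for some $z=O(t)$. Hence

$$a^TE_0=(J^T\zeta_I)^Tz=O(\varepsilon^{1/4}t^{3/2})=O(\eta\varepsilon).$$

Thus the component of $E_0$ in $T$ is $O(\eta\varepsilon)$. By Lemma 3.2(a), its component in $T^\perp$ equals $-J^T\pi_I$ for some $\pi_I=O(t^{3/2})$. Put $\pi_i=0$ for $i\notin I$.

Since $\|x^+-y\|=O(t)$, replacing $J^T\pi_I$ by $\sum_i\pi_i\nabla c_i(x^+)$ introduces an error $O(t^{5/2})=O(\eta\varepsilon)$. Also, $\pi/\mu=O(t^{3/2}\theta/\varepsilon)=O(\eta\sqrt t)$. This proves (18).

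Finally, put $\lambda''=\lambda'+\pi$, and let $\mu^+,N^+$ be the values of $\mu,N$ at $x^+$. We have $\mu=\mu^+\circ(\mathbf 1-u)$, so $N\le(1+O(\eta))N^+$. We also have $\|\sigma Nd\|\le\varepsilon\sqrt N$. Therefore (13), (17) and (18) give

$$\|\nabla_x\mathcal L(x^+,\lambda'')\|\le(1+O(\eta))\,\varepsilon\sqrt{N^+},\qquad \lambda''/\mu^+-\mathbf 1=15Ad+O(\eta\sqrt t).$$

Using this last vector as $\xi$ in (4) at $x^+$, we conclude that

$$\chi_\varepsilon(x^+)\le1+(15/16)^2+O(\eta)\le4. \qquad\square$$

We can now prove the main result.

**Theorem 4.1** *Let Assumption 2.1 hold. There are $C$ and $\varepsilon_0>0$ such that Algorithm 1 has the following properties for $0<\varepsilon\le\varepsilon_0$.*

*(a) It stops after at most $CD\varepsilon^{-5/3}$ iterations, with $\sigma\le C\varepsilon^{1/3}$. Put $\Lambda=1+\|\lambda\|_1$ and $\omega_i=16\varepsilon/s_i(x)^2$. The output satisfies*

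$$\begin{gathered}s(x)>0,\qquad \tfrac12\varepsilon\le\lambda_is_i(x)\le\tfrac32\varepsilon\ \text{ for all } i,\qquad \|\nabla_x\mathcal L(x,\lambda)\|\le3\varepsilon\sqrt\Lambda,\\ \nabla^2_x\mathcal L(x,\lambda)+\sum_i\omega_i\nabla c_i(x)\nabla c_i(x)^T\succeq-2\sigma\Lambda\,\mathbb I .\end{gathered} \tag{19}$$

*In particular, the normalized multipliers $(1,\lambda)/\Lambda$ satisfy the Fritz John conditions within $3\varepsilon$.*

*(b) Under Assumption 2.2, $\|\lambda\|_1\le8m+4\kappa L+1$, and $x$ is $(C\varepsilon,C\varepsilon^{1/3})$-stationary.*

*(c) Under Assumption 2.3, it stops after at most $CD\varepsilon^{-3/2}$ iterations, and $x$ is $(C\varepsilon,C\varepsilon^{1/2})$-stationary.*

*The constants $C$ and $1/\varepsilon_0$ are bounded by polynomials in $m,L$ for (a), and in $m,L,\kappa$ for (b) and (c). They do not depend on $n$.*

*Proof* Fix $\eta$ small enough for Lemmas 4.1–4.3. We first check that no step is rejected in (R1) or (R2). By Lemma 4.2, case (i) holds for step 2, and it holds for step 5 when $d^TMd=\Delta$. If $d^TMd<\Delta$, then $H+M\succ0$, and so $\chi_\varepsilon(x)>4$ because the method did not stop. Lemmas 4.2 and 4.3 then give (ii).

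Let $\nu=1/3$ for (a) and (b), and $\nu=1/2$ for (c). Take $\varepsilon$ so small that

$$2\varepsilon^\nu/\eta\le\varepsilon^{1/4}\le\eta,\qquad 3L\sqrt\varepsilon\le\tfrac12,\qquad m\varepsilon\log(6L/\varepsilon)\le\tfrac12 .$$

As long as the iterates stay in $X$, the parameter $\sigma$ is doubled only when $\sigma<\varepsilon^\nu/\eta$. Hence

$$\sigma\le2\varepsilon^\nu/\eta,\qquad \Delta\ge\Delta_{\min}:=\eta\,\varepsilon^{2-\nu}/2 .$$

For a fixed $\sigma$, two consecutive accepted steps cannot both satisfy (ii). Therefore $j$ accepted steps with the same $\sigma$ decrease $F$ by at least $(j-3)\Delta/16$. The successive values of $\Delta$ sum to at most $2\varepsilon^{3/2}$. After $k$ accepted steps in all,

$$F(x)\le F(x^0)+\tfrac38\varepsilon^{3/2}-k\Delta_{\min}/16. \tag{20}$$

We now verify by induction that the iterates stay in $X$. Since $t\le\sqrt\varepsilon$, comparing $w$ with $0$ in (5) and using (8) gives $\|w\|\le2L\sqrt\varepsilon$. Every step therefore has length at most $3L\sqrt\varepsilon\le1/2$. A new iterate thus satisfies $0<s_i(x)\le3L$, while $s_i(x^0)\ge\varepsilon/2$. It follows that

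$$f(x)-f(x^0)\le F(x)-F(x^0)+\tfrac12. \tag{21}$$

By (20) and (21), $x\in X$, which completes the induction.

The same two inequalities give $k\le16D/\Delta_{\min}$. The number of rejections is at most $\log_2(2\varepsilon^{\nu-1/2}/\eta)$. So the method stops after $O(D\varepsilon^{\nu-2})$ iterations.

At termination, $\chi_\varepsilon(x)\le4$ and $H+M\succ0$. Thus $\|\nabla_x\mathcal L(x,\lambda)\|\le2\varepsilon\sqrt N$ and $\|\xi\|\le8\varepsilon^{1/4}\le1/2$. The latter implies $N\le2\Lambda$, and (19) follows.

Under Assumption 2.2, Lemma 3.1 bounds $\|\lambda\|_1$, and hence $N$. Then $|c_i(x)|\le s_i+\varepsilon\le Ns_i$, so $\lambda_i|c_i(x)|$ and $\omega_ic_i(x)^2$ are $O(\varepsilon)$. Together with (19) and the bound on $\sigma$, this proves (b) and (c). □

Approximate second-order stationarity need not pass to the limit when the rank varies. For the outputs of Algorithm 1 it does, under strong-EB, as it does for the sequences studied in [3, Proposition 4.2].

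**Corollary 4.1** *Let Assumptions 2.1 and 2.3 hold. Every accumulation point of the points returned by Algorithm 1 as $\varepsilon\downarrow0$ satisfies WSOC.*

*Proof* The multipliers are bounded, so we may take a subsequence with $(x,\lambda)\to(x^*,\lambda^*)$. By (19), this limit is a KKT pair. Fix a unit vector $a\in\mathscr C^W(x^*)$.

Apply Assumption 2.3 at $x$ with $\theta_1=\varepsilon^{1/3}$ and with $\theta_2=\varepsilon^{3/4}$. This gives $I_j,y_j,J_j,T_j$ for $j=1,2$. We have $I_2\subset I_1$, and for all sufficiently small $\varepsilon$ the indexes in $I_1$ are active at $x^*$.

Let $a_1$ be the projection of $a$ onto $T_1$, and let $a_2$ be the projection of $a_1$ onto $T_2$. Since $y_1\to x^*$, we have $J_1a\to0$. Since $y_1-y_2=O(\theta_1)$, we have $J_2a_1=O(\theta_1)$. By Lemma 3.2(a), $a_1\to a$ and $a_2-a_1=O(\theta_1)$. Therefore

$$\omega_i\big(\nabla c_i(x)^Ta_2\big)^2=\begin{cases}O(\theta_2^2/\varepsilon)=O(\varepsilon^{1/2}),& i\in I_2,\\ O(\varepsilon\theta_1^2/\theta_2^2)=O(\varepsilon^{1/6}),& i\in I_1\setminus I_2,\\ O(\varepsilon/\theta_1^2)=O(\varepsilon^{1/3}),& i\notin I_1.\end{cases}$$

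Evaluating the matrix inequality in (19) at $a_2$ and passing to the limit gives $a^T\nabla^2_x\mathcal L(x^*,\lambda^*)a\ge0$. □

## 5 Optimal Evaluation Complexity Under EB Alone

Without strong-EB, the steps of Algorithm 1 may be much shorter than the radius within which Taylor models are accurate. Evaluations can then be saved by running the method on the models. This device is standard [8, 17], and Theorem 4.1(a) allows us to bound its cost.

For a center $z$ and $\varphi\in\{f,c_1,\dots,c_m\}$, put

$$\tilde\varphi(x)=\varphi(z)+\nabla\varphi(z)^T(x-z)+\tfrac12\nabla^2\varphi(z)[x-z,x-z]+L\|x-z\|^3 .$$

**Algorithm 2** Given $\varepsilon$ and $x^0$ as before, and a radius $r$, set $z\leftarrow x^0$. Apply steps 2–6 of Algorithm 1 to $(\tilde f,\tilde c)$, starting from $x=z$ and $\sigma=\sqrt\varepsilon$. As soon as an accepted iterate satisfies $\|x-z\|\ge r$, set $z\leftarrow x$ and restart with the new models. When a run stops in step 3, return its output.

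**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold, let $\varepsilon$ be small, and let $\sqrt\varepsilon\le r\le(\varepsilon/(7L))^{1/3}$. Algorithm 2 evaluates the data at $O(Dr^{-3})$ points, performs $O(D\varepsilon^{-5/3})$ iterations in total, and returns an $(O(r^2),O(\varepsilon^{1/3}))$-stationary point.*

*In particular, for small $\alpha$ and a feasible $x^0$, $O(D\alpha^{-3/2})$ evaluations suffice to obtain either*

- *an $(O(\alpha),O(\alpha^{1/3}))$-stationary point, in $O(D\alpha^{-5/3})$ iterations, or*
- *an $(O(\alpha),O(\alpha^{1/2}))$-stationary point, in $O(D\alpha^{-5/2})$ iterations.*

*Proof* Tildes will mark quantities built from the models. For $z\in X$ and $\varrho=\|x-z\|\le1$, Taylor's formula gives, at $x$,

$$\tfrac56L\varrho^3\le\tilde\varphi-\varphi\le\tfrac76L\varrho^3,\qquad \|\nabla\tilde\varphi-\nabla\varphi\|\le4L\varrho^2,\qquad \|\nabla^2\tilde\varphi-\nabla^2\varphi\|\le7L\varrho. \tag{22}$$

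In particular, $F(x)+\frac56\varrho^3\le\tilde F(x)$ and $\tilde F(z)=F(z)$.

On $\mathcal B(z,2)$, the models satisfy the derivative bounds of Assumption 2.1 with constant $15L$. In (R1), Lemmas 4.1–4.3 use only these bounds on the unit ball around the current point. Hence (20) holds for each run, with $\tilde F$, $z$ and $\nu=1/3$, and the steps have length at most $1/2$.

Since $\varepsilon^{3/2}\le r^3$, a run that ends in a restart after $k$ accepted steps satisfies

$$F(x)\le F(z)-r^3/3-k\Delta_{\min}/16 .$$

Every iterate of a run also satisfies $F(x)\le F(z)+\frac38\varepsilon^{3/2}-k\Delta_{\min}/16$. By induction and (21), all iterates lie in $X$. Summing over the runs, there are at most $3Dr^{-3}$ restarts and at most $16D/\Delta_{\min}$ accepted steps. Each run has $O(\log(1/\varepsilon))$ rejections, which does not change the order of the total.

The output satisfies (19) for the models, with $\|x-z\|<r$. By (22),

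$$0<\tilde s_i\le s_i\le\tilde s_i+\varepsilon/6,\qquad \|\nabla_x\mathcal L(x,\lambda)\|\le7Lr^2\Lambda .$$

Lemma 3.1 therefore applies to the original constraints and gives $\Lambda=O(1)$. It follows that $\varepsilon=O(\tilde s_i)$ and $|c_i(x)|=O(\tilde s_i)$.

Take $\omega_i=32\varepsilon/\tilde s_i^{\,2}=O(1/\varepsilon)$. Then $\lambda_i|c_i(x)|$ and $\omega_ic_i(x)^2$ are $O(\varepsilon)$. For a unit vector $a$, (22) gives

$$(\nabla\tilde c_i(x)^Ta)^2\le2(\nabla c_i(x)^Ta)^2+O(r^4).$$

So the matrix inequality of Definition 2.1 holds with $\beta=O(\sigma+r+r^4/\varepsilon)=O(\varepsilon^{1/3})$.

For the last assertion, take $r=\sqrt\alpha$, with $\varepsilon=\alpha$ or $\varepsilon=7L\alpha^{3/2}$. □

**Remark 5.1** The exponent $3/2$ in Theorems 4.1(c) and 5.1 is optimal among bounds independent of $n$. By [6, Theorem 1], every deterministic method needs at least a constant times $\alpha^{-3/2}$ evaluations to reach $\|\nabla f\|\le\alpha$ on some function with $1$-Lipschitz Hessian and $f(0)-\inf f\le1$. The functions constructed there have gradients and Hessians bounded by absolute constants. With the single constraint $-1\le0$, they satisfy Assumptions 2.1–2.3 with absolute constants.

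## 6 Final Remarks

Strong-EB was introduced to obtain second-order stationarity in the limit. We have shown that, for data with Lipschitz Hessians and from a nearly feasible start, it also gives the optimal iteration complexity of unconstrained optimization. Its two parts play separate roles. The error bound for $\Omega$ controls the multipliers. The error bounds for the sets $\Omega_{\mathcal A}$ allow Newton steps of length $\varepsilon^{1/2}$ in place of $\varepsilon^{2/3}$.

Our bounds concern the shifted barrier method, and we make no complexity claim for the augmented Lagrangian method studied in [3]. We have not optimized the dependence on $m$, $L$ and $\kappa$. We also do not know whether, under EB alone, the exponent $5/3$ in the number of factorizations can be lowered to $3/2$.

## References

1. Agarwal, N., Boumal, N., Bullins, B., Cartis, C.: Adaptive regularization with cubics on manifolds. Math. Program. **188**, 85–134 (2021)
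2. Andreani, R., Haeser, G., da Rosa, M., Silveira, T.P.: Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373 (2026)
3. Andreani, R., Haeser, G., Prado, R.W., Schuverdt, M.L., Secchin, L.D.: Global convergence of a second-order augmented Lagrangian method under an error bound condition. J. Optim. Theory Appl. **206**, 54 (2025)
4. Andreani, R., Haeser, G., Prado, R.W., Secchin, L.D.: Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online (2025, revised 2026)
5. Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., Toint, P.L.: Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models. SIAM J. Optim. **26**, 951–967 (2016)
6. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
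7. Cartis, C., Gould, N.I.M., Toint, P.L.: On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization. SIAM J. Optim. **23**, 1553–1574 (2013)
8. Cartis, C., Gould, N.I.M., Toint, P.L.: Evaluation Complexity of Algorithms for Nonconvex Optimization. SIAM, Philadelphia (2022)
9. Dimou, N., O'Neill, M.J.: A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747 (2026)
10. Dvurechensky, P., Staudigl, M.: Hessian barrier algorithms for non-convex conic optimization. Math. Program. **209** (2025)
11. Fletcher, R.: Second order corrections for non-differentiable optimization. In: Numerical Analysis, Lecture Notes in Mathematics, vol. 912, pp. 85–114. Springer, Berlin (1982)
12. Goyens, F., Grapiglia, G.N.: Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134 (2026)
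13. Haeser, G.: A second-order optimality condition with first- and second-order complementarity associated with global convergence of algorithms. Comput. Optim. Appl. **70**, 615–639 (2018)
14. Haeser, G., Liu, H., Ye, Y.: Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. Math. Program. **178**, 263–299 (2019)
15. He, C., Lu, Z., Pong, T.K.: A Newton-CG based augmented Lagrangian method for finding a second-order stationary point of nonconvex equality constrained optimization with complexity guarantees. SIAM J. Optim. **33**, 1734–1766 (2023)
16. Hinder, O., Ye, Y.: Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. Math. Oper. Res. **49**, 2402–2424 (2024)
17. Martínez, J.M.: On high-order model regularization for constrained optimization. SIAM J. Optim. **27**, 2447–2458 (2017)
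18. Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
19. Polyak, R.: Modified barrier functions (theory and methods). Math. Program. **54**, 177–222 (1992)
20. Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. Math. Program. (2025)
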